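# Maximum-Lifetime Data Gathering Trees: A Constant-Factor Bicriteria Approximation in Every Metric, and the Factor π²/6 on Grids and Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study data gathering without aggregation in networks with equal batteries and adjustable power. A node pays for each message it transmits the α-th power of the distance to its parent, and the largest payment is to be minimized. For every fixed α ≥ 1, every metric and arbitrary message sizes, we compute in polynomial time a tree that gathers a 1−ε fraction of the data at O(1/ε) times the optimal cost. If the relays produce no data, or if a node may use separate next hops for its own and for forwarded messages, the factor is constant and no data is lost. For a single spanning tree in a general metric, with α = 2, a constant factor is impossible unless P = NP. We then consider n nodes placed in a square, on a grid or uniformly at random, with the root at a corner, α = 2 and message sizes n^{o(1)}. Here we compute a spanning tree within a factor 1+o(1) of the optimum, with high probability in the random case. Its lifetime is a 6/π²+o(1) fraction of that of the best splittable routing.**

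## I. Introduction

A wireless sensor network runs on batteries that are rarely replaced. Its usual task is *data gathering*: in every round, each node takes measurements that must reach a base station, the *root*. Routing along a tree is attractive because a node has to remember only its parent.

When messages cannot be aggregated, a node retransmits everything its descendants produce. Its energy use is the product of its load and a power of the distance to its parent. Short hops are cheap, but they concentrate the traffic on few nodes. Long hops spread the traffic, but only lightly loaded nodes can afford them. Moreover, streams that have merged in a tree never separate again.

Levin, Segal and Shpungin [1] analyzed this problem for unit messages on three topologies: equally spaced *linear networks*, *grid networks* and *uniformly distributed nodes*. They asked how to close the gap between the bounds in the plane, and how to handle general message sizes. We address both questions, first for arbitrary placements and then for grid and random placements.

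The rest of this section gives the model, the results and the earlier work. Section II treats arbitrary networks, Section III treats grid and random networks, and Section IV concludes.

### A. Definition of terms and network model

We use the following notation.

- $V$ is a set of $n$ nodes and $r\notin V$ is the root. They lie in a metric space with distance $d$, and several may share a location.
- Node $v$ produces $q_v\in\mathbb Z^+$ messages per round. We call $q_v$ its *weight* and put $Q=\sum_v q_v$.
- In a tree $T$ directed towards $r$, the parent of $v$ is $\pi(v)$. The *load* $L_T(v)$ is the total weight of the subtree of $v$, including $v$.
- The *cost* of $T$ is $\max_{v\ne r}L_T(v)\,d(v,\pi(v))^\alpha$, where $\alpha\ge1$ is fixed.

**Network Model.** Any node can transmit to any other, and reception is free. All batteries are equal, so the lifetime of a tree is inversely proportional to its cost. Arithmetic on distances takes unit time.

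**Problem Definition.** The first problem is that of [1].

[Minimum Data Gathering under the energy model (minDGE)]
**Input:** $V,r,d,q$.
**Output:** A spanning tree rooted at $r$.
**Objective:** Minimize the cost.

Its optimum is $OPT$. More generally, $OPT_\delta$ is the least cost of a tree that omits nodes of total weight at most $\delta Q$. Omitted nodes neither send nor relay. The second problem separates sensing from relaying, as in a two-tiered network.

[Minimum Data Gathering with Relays (minDGR)]
**Input:** A root, *sources* with positive integer weights and *relays* of weight zero, all in a metric space, and a number $\Delta\ge0$.
**Output:** A tree rooted at $r$ whose sources are leaves, and which omits sources of total weight at most $\Delta$. Any relay may be omitted.
**Objective:** Minimize the cost.

### B. Our contribution

Put $C_\alpha=64(216\alpha)^\alpha$; we have not optimized this constant. In Section II we give a $C_\alpha$-approximation for minDGR in every metric (Theorem 2). From it we obtain a single tree in the model of [1] that omits weight at most $(\delta+\varepsilon)Q$ and costs at most $(1+1/\varepsilon)C_\alpha OPT_\delta$ (Theorem 3). For unit messages, this means that in any network one fixed tree serves 99% of the sensors for a constant fraction of the optimal lifetime. In general metrics some loss is necessary unless P = NP, already for $\alpha=2$ (Theorem 1).

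In Section III no data is lost. For grid and random placements in a square, with a corner root and $\alpha=2$, we determine the optimum asymptotically and attain it. It is $\pi^2/6+o(1)$ times the optimal cost of splittable routing (Theorem 4).

| Network | $\alpha$ | Weights | Fraction lost | Ratio |
|---|---|---|---|---|
| Any metric, one tree | fixed, $\ge1$ | any | $\varepsilon$ | $O(1/\varepsilon)$ |
| Any metric, dedicated relays or two next hops | fixed, $\ge1$ | any | 0 | $O(1)$ |
| Any metric, one tree | 2 | any | 0 | NP-hard within $c\sqrt{\ln n}$ |
| Grid, corner root | 2 | $n^{o(1)}$ | 0 | $1+o(1)$; [1] gives $\log n$ for unit weights |
| Random, corner root | 2 | $n^{o(1)}$ | 0 | $1+o(1)$ w.h.p.; [1] gives $O(\log^2n)$ for unit weights |

Table 1: Overview of the bounds.

### C. Previous work

The closest work is [1], which also proves that minDGE is NP-hard; see also the journal paper [2]. Liang and Liu [3] gave heuristics for a related lifetime problem. We know of no earlier constant-factor guarantee for arbitrary placements, even with loss of data. When traffic may be split, lifetime maximization is a linear program (Chang and Tassiulas [4]). Giridhar and Kumar [5] analyzed it on regular linear and planar networks. Our Lemma 12 is an estimate of that kind, included for comparison with trees.

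A gathering tree is a confluent flow. For uniform node capacities, Chen et al. [6] gave logarithmic upper and lower bounds on approximating the congestion. In minDGE the capacities vary with distance and may be smaller than a single demand. In general networks with this feature, Shepherd and Vetta [7] proved polynomial hardness for maximizing the routed demand. When no demand exceeds any capacity, polylogarithmic approximations are due to Shepherd, Vetta and Wilfong [8] and to Golin, Khodabande and Qin [9].

We borrow several ideas. Layering a network by capacity, with flow moving only upwards, appears in [8], [9]. Rounding power-of-two demands class by class, so that the errors form a geometric series, comes from unsplittable flow [10], [11]. Cutting a tour into equal loads is standard in vehicle routing [12], and moving leftover demand between well-separated centers is used for capacitated $k$-center [13]. Our main addition is Lemma 4. It finds spare relays for all distance scales at once, so that no factor depending on the number of scales is lost.

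## II. Arbitrary networks

We first show that a constant factor requires some relaxation of minDGE. We then approximate minDGR and convert its solution into a single tree.

### A. Inapproximability when no data may be lost

Let $\alpha=2$. We reduce from set cover. For some $c_0>0$, it is NP-hard to approximate set cover within $c_0\ln m$ on instances of size $m$ [14].

Take an instance with elements $1,\dots,u$, and positive integers $k,g$. Put
$$\kappa=\lceil\sqrt k\rceil,\quad D=10g^3\kappa u,\quad P=D^2,\quad \ell=5g^3D,\quad \Lambda=2u\ell=P/\kappa .$$
From a vertex $z$, draw a path to $r$ (the *stem*) and one further path for each set (its *arm*). Each path has $\Lambda$ unit edges, and its non-root vertices have weight 1. Element $j$ is a node $e_j$ of weight $4g^2$. For each set containing $j$, a *link* of length $D/(2g)$ joins $e_j$ to the vertex of that arm at distance $(u+j)\ell$ from $z$. The metric is the minimum of $D$ and the graph distance.

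*Lemma 1:* If there is a cover of size $k$, then $OPT\le3P$.

*Proof:* Each element sends over a link to an arm of the cover, at cost at most $P$. These arms forward through every $\kappa$-th vertex, at cost at most $(\Lambda/\kappa+4g^2u)\kappa^2\le2P$. The stem forwards through every vertex, at cost at most $\Lambda+k\Lambda/\kappa+4g^2u\le3P$. All other nodes send directly to $r$, at cost at most $P$. ■

*Lemma 2:* A spanning tree of cost at most $gP$ yields a cover of size at most $128g^2k$.

*Proof:* The $t$-th node on the tree path from $e_j$ has load at least $\max(t,4g^2)$. Its hop is therefore shorter than $D$, so it is a graph distance, and it is at most $D\sqrt{g/t}$. The first $4g^3$ hops cover less than $\ell$. They end on the arm of a set containing $j$, at least $\Lambda/2$ from $z$. Select this set.

All later hops are shorter than a link, so the path must travel down this arm. If it uses $p$ vertices of the arm, then $\Lambda/2\le2D\sqrt{gp}$. Hence $p\ge P/(16g\kappa^2)$.

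The last hop of the path starts on the stem. The stem vertex at distance $t<D$ from $r$ can deliver at most $gP/t^2$ messages directly. So the paths of all elements together contain at most $2gP$ nodes, and at most $32g^2\kappa^2\le128g^2k$ sets are selected. ■

*Theorem 1:* For some $c>0$, it is NP-hard to approximate minDGE with $\alpha=2$ in general metrics within $c\sqrt{\ln n}$.

*Proof:* Take $g=\lfloor\sqrt{c_0\ln m/128}\rfloor$, so that $n=m^{O(1)}$. For small $c$ and large $m$ we have $c\sqrt{\ln n}\le g/3$. Trying every $k$ and applying Lemmas 1 and 2 would approximate set cover within $c_0\ln m$. ■

### B. A constant approximation for the minDGR problem

The optimum is zero exactly when the sources at positive distance from $r$ weigh at most $\Delta$, and this case is trivial. Otherwise it lies between $d_{\min}^\alpha$ and $Qd_{\max}^\alpha$, where $d_{\min}$ and $d_{\max}$ are the extreme positive distances. Fix a guess $P>0$.

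*1) A linear relaxation:* The *levels* are $i=0,\dots,\lceil\log_2Q\rceil+3$. Put
$$\rho_i=(16P/2^i)^{1/\alpha},\qquad M=24\alpha .$$
The level of a source $s$ is the least $i$ with $q_s\le2^i$, and its *rounded weight* is $2^i$.

Let $F$ be a minimum spanning tree of the relays and $r$, rooted at $r$. Let $U_i$ consist of $r$ and the relays whose path to $r$ in $F$ has no edge longer than $\rho_i$. By the minimax property of $F$, the set $U_i$ contains every relay that can reach $r$ through relays by hops of length at most $\rho_i$.

Choose a maximal set $N_i\subseteq U_i$ that contains $r$ and has pairwise distances at least $M\rho_i$. Every point of $U_i$ is within $M\rho_i$ of $N_i$. A *hub* of level $i$ is a pair $h=(i,c)$ with $c\in N_i\setminus\{r\}$, located at $c$. A relay is *near* $h$ if it is within $M\rho_i$ of $c$.

The vertices of the network $H$ are the sources, the hubs and $r$. A source or hub of level $i$ has an arc to each of the following vertices that lies within $(2M+1)\rho_i$ of it:

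- the root;
- a hub of higher level;
- another hub of level $i$, provided the tail is itself a hub.

The program $LP(P)$ asks for a flow $f$ to $r$ in $H$, numbers $x_s\in[0,1]$, and numbers $y_{v,h}\ge0$ for relays $v$ near $h$. A source $s$ of level $i$ emits $2^ix_s$, and flow is conserved at the hubs. Writing $f(h)$ for the flow entering $h$, we require
$$\sum_s q_s(1-x_s)\le\Delta,\qquad \sum_h y_{v,h}\le1,\qquad f(h)\le2^{i-2}\sum_v y_{v,h}\tag{1}$$
for every relay $v$, every level $i$ and every hub $h$ of level $i$.

*Lemma 3:* If $P$ is at least the optimum of minDGR, then $LP(P)$ is feasible.

*Proof:* Take an optimal tree and delete the relays of load zero. Let $\hat L(v)$ be the load of relay $v$ under the rounded weights. Give $v$ the least level $i$ with $\hat L(v)\le2^{i-2}$. Then $\hat L(v)>2^{i-3}$, so the true load exceeds $2^{i-4}$ and the hop of $v$ is at most $\rho_i$. The hop of a source of level $i$ is also at most $\rho_i$.

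Levels never decrease towards the root, and they strictly increase from a source to a relay. Hence every relay $v$ of level $i$ lies in $U_i$. Let $c$ be a closest point of $N_i$ to $v$. If $c=r$, map $v$ to $r$. Otherwise map $v$ to $h=(i,c)$ and set $y_{v,h}=1$.

For each source in the tree, set $x_s=1$ and send its rounded weight along the image of its path, until the image first reaches $r$. Consecutive images are equal or joined by an arc, by the triangle inequality. Set all other variables to zero. A relay mapped to a hub $h$ of level $i$ contributes at most $2^{i-2}$ to $f(h)$, so (1) holds. ■

*2) Spare relays:* The rounding will need three relays at each hub beyond those that $y$ pays for. All hubs, on all levels, can be given these simultaneously.

*Lemma 4:* There are numbers $z_{v,h}\ge0$, for relays $v$ near $h$, such that $\sum_v z_{v,h}\ge6$ for every hub and $\sum_h z_{v,h}\le1$ for every relay.

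*Proof:* Let $\ell(v)$ be the length of the edge from $v$ to its parent in $F$. For $h=(i,c)$, follow $F$ from $c$ towards $r$, and stop at the first vertex whose distance from $c$ is at least $M\rho_i/2$. Such a vertex exists because $d(c,r)\ge M\rho_i$. For each earlier vertex $v$ put
$$z_{v,h}=\frac{\ell(v)}{2\alpha\rho_i},$$
and let all other values be zero. The traversed edges have total length at least $M\rho_i/2$. Thus $\sum_v z_{v,h}\ge M/(4\alpha)=6$.

Open balls of radius $M\rho_i/2$ around the points of $N_i$ are disjoint, so a relay $v$ contributes to at most one hub per level. It contributes at level $i$ only if $\ell(v)\le\rho_i$, because $c\in U_i$. Therefore
$$\sum_h z_{v,h}\le\frac1{2\alpha}\sum_{k\ge0}2^{-k/\alpha}=\frac1{2\alpha(1-2^{-1/\alpha})}\le1,$$
using $1-2^{-x}\ge x/2$ on $[0,1]$. ■

*3) Forming batches:* Fix a solution of $LP(P)$ and a level $i$ that has hubs. Join two points of $N_i$ if they are within $(2M+1)\rho_i$. This graph is connected, as one sees by mapping the vertices of the tree $F[U_i]$ to closest points of $N_i$. The cube of a connected graph has a Hamiltonian path between any two distinct vertices [15]. So the hubs of level $i$ can be ordered so that consecutive members of $h_1,\dots,h_m,r$ are within $3(2M+1)\rho_i$.

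Let $e(h)$ be the flow that $h$ receives from sources and hubs of lower levels. Starting at zero, lay out consecutive intervals of lengths $e(h_1),\dots,e(h_m)$. Cut their union at the multiples of $2^i$. The parts are the *batches* of level $i$. Each is *full*, of length $2^i$, except possibly a shorter last one, which is *partial*. Let $e(h,B)$ be the length of the overlap of batch $B$ with the interval of $h$.

The *span* of a full batch consists of all hubs from the first to the last with $e(h,B)>0$. The span of the partial batch runs from its first such hub to $h_m$. Suppose $h$ has interval $[p,p')$ and lies in the span of $B$. Then the left end of $B$ is a multiple of $2^i$ in $(p-2^i,p')$. Consequently
$$h\text{ lies in at most }e(h)/2^i+2\text{ spans.}\tag{2}$$

For $k<i$, let $e_k(h)$ be the part of $e(h)$ that arrives on arcs from level $k$. Define
$$a_k(B)=\sum_{h:\,e(h,B)>0}e_k(h)\frac{e(h,B)}{e(h)} .$$
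Then $\sum_{k<i}a_k(B)$ is the length of $B$.

*4) Rounding from the top level down:* The *items* of level $i$ are its sources and its full batches. Each item that is not omitted will receive a *parent*, which is $r$ or a batch of higher level. The parent of every partial batch is $r$. For a batch $B$ of level at least $i$, let $D_i(B)$ consist of $B$ and its descendant batches of level at least $i$.

Suppose all batches above level $i$ have parents. We build a network $H_i$ with the following arcs and flows, and then divide all flows by $2^i$.

- Every arc of $H$ leaving a vertex of level $i$ keeps its flow from $f$.
- Every source $s$ of level $i$ has an additional *discard arc* to $r$, with flow $2^i(1-x_s)$.
- Every batch $B$ of level $i$ sends $e(h,B)$ to each hub $h$ with $e(h,B)>0$.
- Every hub $h$ above level $i$ sends $e_i(h)e(h,B)/e(h)$ to each batch $B$ of its level with $e(h,B)>0$.
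- Every batch $B$ above level $i$ sends $\sum_{B'\in D_{i+1}(B)}a_i(B')$ to its parent.

Flow is conserved at the hubs and at the higher batches. Each item supplies one unit. The only other supply is at the partial batch of level $i$.

Give each arc the ceiling of its flow as capacity, and give each hub $h$ of level $i$ vertex capacity $\lceil f(h)/2^i\rceil$. The discard arc of $s$ has price $q_s$ per unit, and all other arcs are free. Remove the paths starting at the partial batch from a flow decomposition. What remains is feasible and has integer supplies. Hence there is an integral flow that sends one unit from each item to $r$ at price at most $\sum q_s(1-x_s)$, the sum being over the sources of level $i$.

Decompose this flow into simple paths, one per item, ignoring cycles. A source that uses its discard arc is omitted. Any other path first visits some hubs of level $i$, which form the *route* of the item. The route of a source is empty, and the route of a batch starts in its span. The path then goes either to $r$, which becomes the parent, or through a higher hub $h$ to a batch $B$. In the second case $B$ becomes the parent, and we call $h$ the *entry hub*. It lies in the span of $B$.

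*Lemma 5:* The omitted sources weigh at most $\Delta$. The sources descending from a batch $B$ of level $j$ weigh less than $2^{j+1}$.

*Proof:* The first claim follows by adding the prices over all levels and using (1).

For $0\le i\le j$, let $\Phi_i$ be the rounded weight of the sources of level at least $i$ that descend from $B$, plus
$$\sum_{B'\in D_i(B)}\ \sum_{k<i}a_k(B').$$
Then $\Phi_j\le2^j$, and $\Phi_0$ is the rounded weight of all sources descending from $B$.

In passing from $\Phi_{i+1}$ to $\Phi_i$, we lose the terms $A=\sum_{B'\in D_{i+1}(B)}a_i(B')$. We gain exactly $2^i$ for each item of level $i$ whose parent is in $D_{i+1}(B)$. The paths of these items all use the arc leaving $B$ in $H_i$, whose capacity is $\lceil A/2^i\rceil$. Thus $\Phi_i\le\Phi_{i+1}+2^i$, and so $\Phi_0<2^{j+1}$. ■

*5) Choosing the relays:* Each batch receives one *slot* at every hub of its span. A full batch receives a further slot at every hub of its route. We direct the slots as follows.

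- The span slots of a partial batch form a path towards $h_m$, and from there to $r$.
- The span slots of a full batch point along the span towards the first hub of its route. The span slot there points to the first route slot, and the route slots follow the route.
- The last route slot of a full batch, and each source that is not omitted, points to $r$ if the parent is $r$. Otherwise it points to the parent's span slot at the entry hub.

Parents have higher levels, so this is a tree whose sources are leaves.

*Lemma 6:* The slots can be filled by distinct relays, each near the hub of its slot.

*Proof:* By (2), the vertex capacities, (1) and Lemma 4, the number of slots at a hub $h$ of level $i$ is at most
$$\frac{e(h)}{2^i}+2+\Big\lceil\frac{f(h)}{2^i}\Big\rceil\le3+\frac{2f(h)}{2^i}\le\sum_v\frac{z_{v,h}+y_{v,h}}2 .$$
Every relay satisfies $\sum_h(z_{v,h}+y_{v,h})/2\le1$. Summing over any set of hubs gives Hall's condition. ■

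**Algorithm 1** RELAY

1. Find the least $P$ of the form $2^kd_{\min}^\alpha$, $k\ge0$, for which $LP(P)$ is feasible, and solve it.
2. Form the batches of every level.
3. From the top level down, compute an integral minimum-price flow in $H_i$, and read off routes and parents.
4. Match the slots to relays and output the resulting tree.

*Theorem 2:* For fixed $\alpha\ge1$, RELAY is a deterministic polynomial-time $C_\alpha$-approximation for minDGR in every metric.

*Proof:* By Lemma 3, $P$ is at most twice the optimum. By Lemma 5, the output is feasible, and a source or slot of level $i$ has load less than $2^{i+1}$. Before the slots are filled, its hop is at most $3(2M+1)\rho_i$. Filling moves each endpoint by at most $M\rho_i$, so the final hop is at most $(8M+3)\rho_i\le9M\rho_i$. The cost is therefore at most
$$2^{i+1}(9M\rho_i)^\alpha=32(216\alpha)^\alpha P .$$
There are $O(1+\log Q)$ levels and polynomially many guesses. Each guess needs one linear program of polynomial size. The rounding needs one minimum-cost flow per level and one bipartite matching. ■

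### C. From relays to a single tree

Given an instance of minDGE, replace every node $v$ by a source of weight $q_v$ and a relay, both at the location of $v$. Put $\Delta=\delta Q$. This *doubled instance* has optimum at most $OPT_\delta$: copy an optimal tree onto the relays, and attach the source of each of its nodes to that node's relay.

*Corollary 1:* Suppose each node may use one next hop for its own messages and another for all forwarded messages. Then a routing of all the data in which every node spends at most $2C_\alpha OPT$ can be found in polynomial time.

*Proof:* Apply Theorem 2 to the doubled instance with $\delta=0$. Each node pays for its two copies. ■

In a single tree, a node must add its own messages to the stream it forwards. This can increase some loads greatly, but only a small part of the data is affected.

*Theorem 3:* Fix $\alpha\ge1$. For every metric, all weights, and all $\delta\ge0$ and $\varepsilon>0$, one can compute in polynomial time a tree that omits weight at most $(\delta+\varepsilon)Q$ and has cost at most $(1+1/\varepsilon)C_\alpha OPT_\delta$.

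*Proof:* Let $T'$ be the output of RELAY on the doubled instance. For a relay $v$ of $T'$, let $W(v)$ be the total weight of the original nodes whose relay copies lie in the subtree of $v$. Call $v$ *overweight* if $W(v)>L_{T'}(v)/\varepsilon$.

Delete the subtree of every overweight relay that has no overweight proper ancestor. These subtrees are disjoint, so the sources in them weigh at most $\varepsilon\sum W(v)\le\varepsilon Q$. No overweight relay remains.

Whenever both copies of a node remain, delete the source copy, which is a leaf. Each node now occurs at most once, so we have a tree $T$ on original nodes. It contains every node whose source copy survived the first deletion. Hence it omits weight at most $(\delta+\varepsilon)Q$.

No hop has changed. A node represented by its source copy keeps its load. A node represented by its relay copy $v$ has load at most $L_{T'}(v)+W(v)\le(1+1/\varepsilon)L_{T'}(v)$. ■

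The omitted nodes may be attached to the root as leaves, where their early death harms no other node. Taking $\delta=0$ and $\varepsilon<1/Q$ forces a spanning tree. So by Theorem 1, for $\alpha=2$ and with $\varepsilon$ part of the input, the factor cannot be made an absolute constant unless P = NP.

## III. Grid networks and uniformly distributed nodes

Now let $\alpha=2$. The nodes lie in $\Omega=[0,\sqrt n]^2$, the root is at the origin, and $|v|=d(v,r)$. Rescaling to the unit square divides all costs by $n$. The weights are arbitrary subject to $q_{\max}=n^{o(1)}$, and may depend on the placement. Throughout, $n$ is large and
$$\eta=(\ln n)^{-1/2},\qquad\lambda=q_{\max}\ln n,\qquad s_0=\lambda^5,\qquad s_1=\sqrt n/\lambda^5 .$$

*Dyadic squares* are obtained by repeatedly quartering $\Omega$. Those of side $t\in[\ln^2n,2\ln^2n)$ are called *tiles*, and each node is assigned to one tile containing it. A placement is *even* if:

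- every tile has between $(1-\eta)t^2$ and $(1+\eta)t^2$ nodes;
- the nodes with $|v|\le\ln^3n$ satisfy $\sum|v|^{-2}\le\sqrt{\ln n}$.

*Lemma 7:* The unit grid is even. A placement of $n$ independent uniform points is even with probability $1-o(1)$.

*Proof:* On the grid, a tile has $t^2+O(t)$ nodes and the sum is $O(\ln\ln n)$. For random points, the Chernoff bound shows that a tile fails with probability at most $2e^{-(\ln^3n)/3}$, and there are at most $n$ tiles. With probability $1-o(1)$, no node has $|v|<1/\ln n$. The remaining terms of the sum have expected total $O(\ln\ln n)$, and Markov's inequality applies. ■

From now on the placement is even. Comparing with an integral tile by tile gives, for $\ln^3n\le x\le y\le\sqrt n$,
$$\sum_{x\le|v|\le y}|v|^{-2}=(1+o(1))\frac\pi2\ln\frac yx+O(1).\tag{3}$$
Nodes with $|v|>\sqrt n$ contribute $O(1)$. Therefore
$$\sum_v|v|^{-2}=(1+o(1))\frac\pi4\ln n.\tag{4}$$

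### A. The lower bound

The argument in [1] counts what the children of the root can deliver. We apply such a count at every depth, and use the fact that a node occupies only one depth.

*Lemma 8:* Let $T$ be a spanning tree of cost $P$, and let $Q_j$ be the weight of the nodes of depth at least $j$. Then $P\sum_v|v|^{-2}\ge\sum_{j\ge1}Q_j/j^2$.

*Proof:* Let $v$ have depth $j$. Each of the $j$ edges from $v$ to $r$ carries at least $L_T(v)$, so it has length at most $\sqrt{P/L_T(v)}$. Hence
$$L_T(v)/j^2\le P/|v|^2.\tag{5}$$
The loads at depth $j$ add up to $Q_j$. Sum (5) over all nodes. ■

*Lemma 9:* $OPT\ge(2\pi/3-o(1))\,Q/\ln n$.

*Proof:* Let $P=OPT$. We may assume $P\le3Q/\ln n$. Fix $j$. The nodes with $|v|\le s_1$ weigh $O(q_{\max}s_1^2)=o(Q)$. By (5) and (3), the other nodes of depth less than $j$ weigh at most
$$j^2P\sum_{|v|>s_1}|v|^{-2}=O(j^2P\ln\lambda)=o(Q).$$
Thus $Q_j=(1-o(1))Q$ for every fixed $j$. Lemma 8 and (4) give $P\cdot\frac\pi4\ln n\ge(\frac{\pi^2}6-o(1))Q$. ■

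### B. A matching tree

Equality in (5) suggests straight chains with equal hops. Put
$$a=\frac{\pi^2/6}{1-2\eta},\qquad J=\lceil\ln^2n\rceil,\qquad b=\tfrac12\sqrt{n/\lambda}.$$
Partition the positive quadrant into a lattice of squares of area $a$. Keep the squares $A$ whose center $x_A$ has norm $s_A\in[s_0,s_1]$.

Each kept square will give one branch of the tree, consisting of a *chain*, a *comb* and leaves. The chain has $J$ nodes, close to $x_A,2x_A,\dots,Jx_A$. The comb extends the chain to every part of $\Omega$. In each tile we reserve $\lfloor\eta t^2\rfloor$ nodes for the combs.

*Lemma 10:* One can construct in polynomial time disjoint branches, one for each $A$, with the following properties. Every hop in the branch of $A$, including the hop to $r$, is at most $(1+\eta)s_A$. The branch has $O(\sqrt{\lambda n}/s_A)$ nodes, and it has a node within $2b$ of every point of $\Omega$.

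*Proof: Chains.* For each $A$ and each $j\le J$, spread a unit of demand uniformly over the dilated square $jA\subseteq\Omega$. For fixed $j$, these squares have disjoint interiors and area $j^2a$. The demand in a tile is therefore at most
$$\sum_{j\le J}\frac{t^2}{j^2a}\le(1-2\eta)t^2,$$
which is at most its number of unreserved nodes. By integrality of bipartite matching, there are distinct unreserved nodes $v_{A,j}$, each in a tile meeting $jA$. Node $v_{A,j}$ is within $O(J+t)=o(\eta s_A)$ of $jx_A$. So the chain $v_{A,J}\to\dots\to v_{A,1}\to r$ has hops at most $(1+\eta)s_A$.

*Combs.* For $k=1,\dots,J$, let $\Gamma_k$ be the union of the horizontal and vertical segments across $\Omega$ at coordinates $(l+k/J)b$, $l=0,1,\dots$. Let $k(A)\in\{1,\dots,J\}$ be congruent modulo $J$ to the column number of $A$. Let $\Gamma_A$ be the union of $\Gamma_{k(A)}$ and the ray $\{\tau x_A:\tau\ge J\}\cap\Omega$. The ray starts within $b$ of the origin and reaches the far boundary, so $\Gamma_A$ is connected.

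Let $\sigma_A$ be the dyadic side length in $(s_A/8,s_A/4]$. Every closed dyadic square of side $\sigma_A$ that meets $\Gamma_A$ *requests* for $A$ one reserved node from its tiles. We claim that all requests can be met by distinct nodes.

Dyadic squares are nested or have disjoint interiors. By Hall's theorem, it suffices to show that each requesting square $X$, of side $\sigma$, contains at least as many reserved nodes as requests. It contains at least $\eta\sigma^2/2$ reserved nodes.

Fix a side $\sigma'\le\sigma$ that occurs, and count the requests inside $X$ with $\sigma_A=\sigma'$. These $A$ have $4\sigma'\le s_A<8\sigma'$, and $\sigma'\ge J$. A segment meets $O(\sigma/\sigma')$ subsquares of $X$ of side $\sigma'$.

- The parallel segments of all the sets $\Gamma_k$ together are spaced $b/J>\sigma$ apart, so at most two segments meet $X$. Each belongs to one $\Gamma_k$, and $O(\sigma'^2/J)$ of the present $A$ have $k(A)=k$. This gives $O(\sigma\sigma'/J)$ requests.
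- Points on the rays have norm at least $4J\sigma'$. So the directions of the rays meeting $X$ lie in an angle $O(\sigma/(J\sigma'))$. A sector with this angle and radius $8\sigma'$ contains $O(\sigma\sigma'/J+\sigma')$ centers $x_A$. This gives $O(\sigma^2/J+\sigma)$ requests.

Both counts are $O(\sigma^2/J)$. There are $O(\ln n)$ values of $\sigma'$, so the total is $O(\sigma^2/\ln n)=o(\eta\sigma^2)$. This proves the claim.

The nodes given to $A$ form its comb. Nodes in touching squares are within $2\sqrt2\sigma_A<s_A$ of each other. Since $\Gamma_A$ is connected, the comb has a spanning tree with such hops. Root it at the node of a square containing $Jx_A$, and attach that node to $v_{A,J}$, which is within $s_A$ of it.

The set $\Gamma_A$ has $O(\sqrt\lambda)$ segments, each meeting $O(\sqrt n/s_A)$ squares. As $J\le\sqrt n/s_A$, the size bound follows. Finally, every point of $\Omega$ is within $b$ of $\Gamma_A$, and hence within $b+\sqrt2\sigma_A\le2b$ of the comb. ■

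*Lemma 11:* For every fixed $\gamma>0$ and large $n$, a spanning tree of cost at most $P=(1+\gamma)\frac{2\pi}3Q/\ln n$ can be constructed in polynomial time.

*Proof:* Note that $P\ge n/\ln n$. Give the branch of $A$ the quota $c_A=P/((1+\eta)s_A)^2$. While its total weight is at most $c_A$, no node of its chain or comb pays more than $P$. Its initial weight, divided by $c_A$, is
$$O\Big(\frac{q_{\max}\sqrt{\lambda n}}{s_A}\cdot\frac{s_A^2\ln n}n\Big)=O\Big(\frac{\lambda^{3/2}s_1}{\sqrt n}\Big)=o(1).$$
The same estimate gives $q_{\max}=o(c_A)$, uniformly in $A$. Since $\ln(s_1/s_0)=(\frac12-o(1))\ln n$,
$$\sum_Ac_A=(1+o(1))\frac Pa\cdot\frac\pi2\ln\frac{s_1}{s_0}=(1+\gamma+o(1))Q .$$

Take the remaining nodes one at a time. Choose any branch whose quota has room for the node, and attach the node as a leaf to the nearest chain or comb node of that branch. The leaf pays at most $q_{\max}(2b)^2=n/\ln n\le P$. Some branch always has room, since otherwise the assigned weight would exceed $\sum_A(c_A-q_{\max})>Q$. ■

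### C. Comparison with splittable routing

A *splittable routing* is any flow $f$ to $r$ in which each node $v$ supplies $q_v$. Its cost is $\max_v\sum_uf(v,u)d(v,u)^2$. This includes the average traffic of any schedule of changing trees. Let $OPT_{\rm split}$ be the least such cost.

*Lemma 12:* $OPT_{\rm split}=(4/\pi+o(1))\,Q/\ln n$.

*Proof:* In a routing of cost $P$, node $v$ sends at most $P/|v|^2$ to $r$. With (4), this gives the lower bound.

For the upper bound, call $w$ a *gateway* if $s_0\le|w|\le s_1$. Choose $P$ so that the amounts $g_w=P/|w|^2$ add up to $Q$ over the gateways. By (3), $P=(4/\pi+o(1))Q/\ln n$. Gateway $w$ sends $g_w$ to $r$, at cost $P$. It remains to supply the gateways at cost $o(P)$ per node.

Each node $u$ sends $q_ug_w/Q$ to each gateway $w$ through the tiles met by the segment $uw$. The traffic is divided evenly among the nodes of each tile. All hops are $O(t)$, so the first hop costs $u$ only $O(q_{\max}t^2)=o(P)$. A tile has $\Theta(t^2)$ nodes, so if its total traffic is $Y$, each of them pays $O(Y)$.

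Fix a tile. There are $O(\lambda^8)$ gateways within $\lambda^4$ of it. Each receives at most $P/\lambda^{10}$, so together they account for traffic $o(P)$.

For any other gateway $w$, the nodes whose segments to $w$ meet the tile lie in a cone with apex $w$ and angle $O(t/\lambda^4)$. The tiles meeting this cone have total area $O(nt/\lambda^4+t\sqrt n)$. These nodes therefore weigh $O(q_{\max}nt/\lambda^4)=O(n/\ln^2n)$. Multiplying by $g_w/Q$ and summing over $w$ gives traffic $O(n/\ln^2n)=o(P)$. ■

*Theorem 4:* Let $\alpha=2$ and $q_{\max}=n^{o(1)}$, and let the root be at a corner of a square of area $n$. On the unit grid, and with probability $1-o(1)$ for $n$ independent uniform nodes,
$$OPT=\Big(\frac{2\pi}3+o(1)\Big)\frac Q{\ln n}=\Big(\frac{\pi^2}6+o(1)\Big)OPT_{\rm split},$$
and a spanning tree of cost $(1+o(1))OPT$ can be computed in polynomial time.

*Proof:* Combine Lemmas 7, 9, 11 and 12. For the algorithm, run the construction of Lemma 11 with $\gamma=1,\frac12,\dots,\frac1n$, and return the cheapest spanning tree obtained. ■

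## IV. Conclusion and Future Work

In every metric, and for all message sizes, a constant fraction of the optimal tree lifetime can be reached in polynomial time. It suffices to give up a small fixed share of the data, or to allow a second routing entry per node. On grid and random networks, under the assumptions of Theorem 4, neither concession is needed, and the best fixed tree achieves asymptotically about 61% of the best splittable lifetime.

The results are theoretical: $C_\alpha$ is large, and the error terms in Section III decay slowly. We have not determined the worst-case ratio for a lossless single tree in the plane. Other directions are the best dependence on $\varepsilon$ in Theorem 3 and networks with very unequal batteries.
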